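# The price of connectedness for exact confidence intervals in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among constant-coverage confidence regions for a normal linear regression coefficient, the one with the smallest prior expected width need not be an interval. We study how much width is lost by requiring an interval. We assume a full-rank design with $q=n-p\ge1$, an unknown variance $\sigma^2$, a level $\alpha<1/2$, and a prior under which $\sigma$ has a finite mean. The nondecreasing spending functions that Hoff and Yu use to obtain intervals can forfeit the entire improvement over the $t$-interval, which is as much as 15% for $\alpha=0.05$ and large $q$. For any prior, we construct a constant-coverage procedure that always yields an interval. For $\alpha=0.05$ and all sufficiently large $q$, its expected width exceeds that of the best region by less than 0.05% of the expected width of the $t$-interval.

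We also prove lower bounds for all constant-coverage interval procedures. Let $t$ be the two-sided critical value. If $t/q\to\infty$, there are priors for which intervals retain a vanishing fraction of the improvement attained by regions. For fixed $q$ and $\alpha\to0$, the worst-case ratio of the two optimal widths tends to $2^{1/q}$. If $t\to\infty$ and $t/q\to0$, the worst-case loss is exponentially small, and our procedure attains the exact exponent.

## 1 Introduction

Prior information can shorten a confidence interval without changing its frequentist coverage. In the model $\mathbf y\sim N_n(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I)$, a procedure $C$ for the coefficient $\beta_j$ has *constant coverage* if

$$\Pr(\beta_j\in C(\mathbf y)\mid\boldsymbol\beta,\sigma)=1-\alpha\quad\text{for all }(\boldsymbol\beta,\sigma).\tag{1}$$

Building on Pratt (1963), Hoff and Yu (2017) constructed intervals that satisfy (1) and have small expected width under a normal prior. They call such procedures "frequentist, assisted by Bayes" (FAB). Their intervals invert $t$-tests whose error rate is divided between the two tails by a *spending function*.

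They also showed that such a region is almost surely an interval if and only if the spending function is nondecreasing. This leads to a difficulty that their article leaves unresolved. Spike-and-slab priors promise shorter regions, but their spending functions are generally not monotone. It seems that one must either report disconnected sets or give up some efficiency.

In this article we quantify that choice. Let $q=n-p$, let $t_2$ be the two-sided critical value of the $t_q$ distribution, and put

$$\kappa_0=\frac{q\,t_2}{q+2t_2^2}.\tag{2}$$

For $\alpha<1/2$, $q\ge1$ and priors with $\mathrm E[\sigma]<\infty$, we obtain three results.

- Monotone spending can cost the whole FAB improvement. For a spike of small weight $\omega$ and a diffuse symmetric slab, it saves $O(\omega^2)$ in width, while a saving of order $\omega$ is available.
- Connectedness itself costs almost nothing for $\alpha=0.05$ and large $q$. A modified likelihood gives constant-coverage intervals that are nearly optimal among all constant-coverage regions, uniformly over priors.
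- The unavoidable cost of connectedness under (1) is governed by $\kappa_0$. Measured against the gap between the $1-\alpha$ and $1-2\alpha$ $t$-intervals, which bounds any possible improvement, its worst-case value tends to one as $\kappa_0\to0$. It equals $\Pr(|T|>\kappa_0)^{1+o(1)}$ as $\kappa_0\to\infty$, where $T\sim t_q$.

Section 2 reviews Bayes-optimal regions. Section 3 constructs the new intervals and bounds their width. Section 4 gives the lower bounds, and Section 5 discusses their scope. Proofs are in an appendix.

The conflict between minimum size and connectedness goes back at least to the binomial confidence sets of Sterne (1954) and Crow (1956). For normal means, Farchione and Kabaila (2008) and Kabaila and Farchione (2022) studied intervals that exploit a belief that the parameter is zero. Woody, Padilla and Scott (2022) computed spending functions for sparse priors with known variance. Cortinovis and Caron (2024) showed, also with known variance, that heavy-tailed priors give FAB regions of bounded width. In regression, Sengupta and Janson (2024) invert exact lasso-based tests that condition on the same sufficient statistic as ours. They obtain an interval by taking a convex hull, which guarantees coverage of at least $1-\alpha$ but not (1). Our modified likelihood adapts the least favorable density of Huber (1964), and is related to the limited translation rules of Efron and Morris (1971). We know of no earlier sharp bounds on the cost of connectedness in this model.

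## 2 Review of FAB regions

Throughout, $\mathbf X$ has full column rank, $q\ge1$ and $0<\alpha<1/2$. Let $t(a)$ be the upper $a$-quantile of $T\sim t_q$, with $t(0)=\infty$, and write

$$t_1=t(\alpha),\qquad t_2=t(\alpha/2),\qquad \Delta=t_2-t_1 .$$

The function $t(a)$ is decreasing and convex on $(0,1/2]$. We let $Z\sim N(0,1)$ and $S\sim(\chi^2_q/q)^{1/2}$ be independent.

Let $w_j^2$ be the $j$th diagonal entry of $(\mathbf X^\top\mathbf X)^{-1}$. We work with the rescaled coefficient $\theta=\beta_j/w_j$. The decomposition of Hoff and Yu (2017) gives a sufficient statistic with three independent parts,

$$x=\hat\beta_j/w_j\sim N(\theta,\sigma^2),\qquad r^2=q\hat\sigma^2\sim\sigma^2\chi^2_q,\qquad \mathbf z\sim N_{p-1}(\boldsymbol\eta,\sigma^2\mathbf I),$$

where $(\theta,\boldsymbol\eta)$ is an invertible linear function of $\boldsymbol\beta$. For a candidate value $b$ define

$$T_b=(x-b)/\hat\sigma,\qquad R_b=\{(x-b)^2+r^2\}^{1/2},\qquad U_b=(x-b)/R_b .$$

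The point $(x,r)$ lies in the upper half-plane, on the semicircle with center $b$ and radius $R_b$. When $\theta=b$, the statistic $(R_b,\mathbf z)$ is complete and sufficient. It is independent of $U_b$, whose density is $g(u)\propto(1-u^2)^{q/2-1}$, and $T_b$ is an increasing function of $U_b$. Therefore

$$C=\{b:\ -t(\alpha s)<T_b<t(\alpha(1-s))\},\qquad s=s(b,R_b,\mathbf z)\in[0,1],\tag{3}$$

has constant coverage for every measurable $s$. We call (3) a *monotone spending procedure* if $s$ depends only on $(b,\mathbf z)$ and is nondecreasing in $b$. The intervals of Hoff and Yu have this form.

Let $\Pi$ be a prior with $\mathrm E[\sigma]<\infty$, and let $W(C)=\mathrm E|C|$ be the prior expected Lebesgue measure of $C$. Write $W_{\rm reg}$, $W_{\rm int}$ and $W_{\rm mon}$ for the infimum of $W(C)$ over, respectively, all constant-coverage procedures, those that are almost surely intervals, and the monotone spending procedures. The first two classes include all jointly measurable, possibly randomized, procedures based on $\mathbf y$. The usual $t$-interval $C_t$ has expected width $W_t=2t_2\mathrm E[\hat\sigma]$.

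Given $\mathbf z$, the prior predictive density of $(x,r)$ is $r^{q-1}L_\Pi(x,r)$, where

$$L_\Pi(x,r)=c_q\int\sigma^{-q-1}\exp\Big\{-\frac{(x-\theta)^2+r^2}{2\sigma^2}\Big\}\,\Pi(d\theta,d\sigma\mid\mathbf z)\tag{4}$$

and $c_q$ is a normalizing constant.

Call a function $L$ *regular* if it is positive and continuous, $r^{q-1}L$ is integrable, and $\ell(u)=L(b+Ru,R\sqrt{1-u^2})$ is strictly convex on $(-1,1)$ for every $b$ and $R>0$. Let $k(b,R)$ be the upper $\alpha$-quantile of $\ell(U)$ for $U\sim g$, and define

$$C_L=\{b:\ L(x,r)<k(b,R_b)\}.$$

The following lemma is the usual combination of Neyman structure with the argument of Ghosh (1961) and Pratt (1961).

**Lemma 1.** *Let $L$ be regular, and possibly a measurable function of $\mathbf z$. Then $C_L$ has the form (3). If $C$ has constant coverage and $I_b=\Pr(b\in C\mid x,r,\mathbf z)$, then for each $b$ and almost every $\mathbf z$,*

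$$\iint(I_b-1_{b\in C_L})\,L\,r^{q-1}dx\,dr=\iint|I_b-1_{b\in C_L}|\,|L-k(b,R_b)|\,r^{q-1}dx\,dr.\tag{5}$$

Along a semicircle, $L_\Pi$ is a positive mixture of the functions $\exp\{(\theta-b)Ru/\sigma^2\}$. So it is regular unless $\theta$ is a constant $\theta_0$ given $\mathbf z$. Integrating (5) over $b$ and $\mathbf z$ shows that $C^*=C_{L_\Pi}$ attains $W_{\rm reg}$.

In the degenerate case, (5) still applies for $b\ne\theta_0$, and the optimal tests are one-sided. We then take $C^*$ to be Pratt's interval, for which $s$ is $0$, $1/2$ or $1$ according as $b$ is below, at or above $\theta_0$. This interval minimizes the expected width at $\theta_0$, so for every prior

$$2t_1\mathrm E[\hat\sigma]\le\rho W_t\le W_{\rm reg}\le W_{\rm int}\le W_{\rm mon}\le W_t,\qquad \rho=\frac{\mathrm E(Z+t_1S)_+}{t_2\,\mathrm E S}.\tag{6}$$

For $\alpha=0.05$, $\rho$ tends to about $0.8499$ as $q\to\infty$.

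## 3 FAB intervals for arbitrary priors

### 3.1 Huberized FAB intervals

The region $C^*$ can be disconnected when the level curves of $L_\Pi$ are steep, because a small change in $b$ then moves the error rate abruptly from one tail to the other. We therefore limit their slope. For $\kappa>0$ let $\gamma=\kappa/\sqrt q$ and

$$D_\kappa(d,r)=\begin{cases}(d^2+r^2)^{1/2}&\text{if }|d|\le\gamma r,\\ (\gamma|d|+r)/(1+\gamma^2)^{1/2}&\text{if }|d|>\gamma r.\end{cases}$$

Define $L_\kappa$ by replacing $(x-\theta)^2+r^2$ in (4) with $D_\kappa(x-\theta,r)^2$. This changes the likelihood only at values of $\theta$ that are more than $\kappa$ standard errors from $x$. The *Huberized FAB procedure* is $C_\kappa=C_{L_\kappa}$. If $\theta$ is degenerate given $\mathbf z$, we again use Pratt's interval.

**Theorem 1.** *If $0<\kappa\le\kappa_0$, then for every prior, $C_\kappa$ has constant coverage and is an interval whenever $r>0$. For $\alpha=0.05$ there is an absolute constant $q_0$ such that the same holds with $\kappa=3$ for all $q\ge q_0$.*

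The proof allows $\Pi(\cdot\mid\mathbf z)$ to be any distribution for $(\theta,\sigma)$ that is computed measurably from $\mathbf z$. In particular, an estimated spike-and-slab prior may be used. Since $C_\kappa$ is an interval containing $x$, there are no separate components to search for.

The theorem is consistent with the characterization of Hoff and Yu because our spending function also depends on the radius $R_b$.

### 3.2 Approximate optimality

Huberization adds little mass to the predictive distribution, and so it has little effect on the expected width.

**Theorem 2.** *Let $\kappa>0$ and $\varepsilon=\Pr(|T|>\kappa)/\kappa^2$. For every prior with $\mathrm E[\sigma]<\infty$ and every $a\in(0,\alpha/2]$,*

$$W(C_\kappa)-W_{\rm reg}\le2\big[\,t(\alpha-a)-t_1+\varepsilon\{t(a)-t_1\}\big]\,\mathrm E[\hat\sigma].\tag{7}$$

Take $\alpha=0.05$, $\kappa=3$ and $a=10^{-5}$. The limits as $q\to\infty$ satisfy $\varepsilon<0.00031$, $t(\alpha-a)-t_1<0.0001$, $t(a)-t_1<2.63$ and $t_2>1.95$. This gives the following bound, which is uniform in the prior and the design.

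**Corollary 1.** *For $\alpha=0.05$ and all sufficiently large $q$, $C_3$ is a constant-coverage interval procedure with $W(C_3)<W_{\rm reg}+0.0005\,W_t$ for every prior with $\mathrm E[\sigma]<\infty$.*

## 4 Lower bounds

In this section, "the prior $G$" means any prior under which $\sigma=1$ and $\theta\sim G$ is independent of $\boldsymbol\eta$. Such priors exist for every design. For orthogonal designs they include priors with independent, identically distributed coefficients. We write $G_{h,N}$ for the uniform distribution on $N$ consecutive points of $h\mathbb Z$.

### 4.1 Monotone spending functions

A nondecreasing spending function that departs from $1/2$ near a spike cannot return to $1/2$ farther out. It pays for that asymmetry over the whole slab. To state the resulting trade-off, let

$$A(a)=2\mathrm E\{Z+t(\alpha-a)S\}_+-2\mathrm E\{Z-t(a)S\}_+,\qquad B(a)=\{t(a)+t(\alpha-a)\}\,\mathrm ES .$$

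**Theorem 3.** *Fix $\alpha$, $q$ and $\omega\in[0,1)$. Let $G_N$ be symmetric about zero, with $\sup_uG_N([u,u+1])\to0$. Under the priors $\omega\delta_0+(1-\omega)G_N$,*

$$\lim_N W_{\rm mon}=\min_{0<a\le\alpha/2}\{\omega A(a)+(1-\omega)B(a)\},\qquad \limsup_N W_{\rm reg}\le\{1-\omega(1-\rho)\}W_t .$$

*The minimum is $W_t-O(\omega^2)$ as $\omega\to0$. Moreover, for every design, $\sup_\Pi W_{\rm mon}/W_{\rm reg}=1/\rho$.*

For example, $G_N$ may be a normal slab whose variance tends to infinity. With $\omega=1/2$, $\alpha=0.05$ and large $q$, numerical evaluation of the minimum gives a saving of about 3.0% over the $t$-interval. The best region saves at least about 7.5%, and $C_3$ comes within 0.05 percentage points of the best region.

The last assertion of the theorem, with (6) and Corollary 1, gives a larger separation. For $\alpha=0.05$ and all sufficiently large $q$, there is a prior for which

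$$W_{\rm mon}>0.999\,W_t\qquad\text{and}\qquad W(C_3)<0.851\,W_t .$$

### 4.2 Arbitrary interval procedures

A lattice prior is nearly symmetric about most midpoints between its atoms. At a point of symmetry, no test of constant level improves on the two-sided $t$-test. A general region can disregard these points, since they have measure zero. An interval cannot, because its length is determined up to one spacing by the number of them that it contains.

**Theorem 4.** *For every $\alpha$, every design and every $h>0$, under the priors $G_{h,N}$,*

$$\liminf_{N\to\infty}W_{\rm int}\ge W_t-h .$$

By (6), no constant-coverage procedure improves on $W_t$ by more than $2\Delta\mathrm E[\hat\sigma]$. We define the *price of connectedness* as

$$\mathcal P=\sup_\Pi\frac{W_{\rm int}-W_{\rm reg}}{2\Delta\,\mathrm E[\hat\sigma]}\in[0,1],$$

where the supremum is over priors with $\mathrm E[\sigma]<\infty$.

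**Theorem 5.** *Consider any sequence of levels $\alpha\in(0,1/2)$ and full-rank designs with $q\ge1$. Let $P_0=\Pr(|T|>\kappa_0)$.*

1. *If $\kappa_0\to0$, or equivalently $t_2/q\to\infty$, then $\mathcal P\to1$. For fixed $q$,*
$$\lim_{\alpha\to0}\ \sup_\Pi\ W_{\rm int}/W_{\rm reg}=2^{1/q}.$$
2. *If $\kappa_0\to\infty$, or equivalently $t_2\to\infty$ and $t_2/q\to0$, then*
$$\mathcal P=O(P_0)\qquad\text{and}\qquad \log\mathcal P/\log P_0\to1 .$$
*The upper bound is attained by $C_{\kappa_0}$.*

For small $\alpha$, the transition therefore occurs when the critical value is of the same order as the residual degrees of freedom. Well below this threshold, Huberization has the best possible exponent. For instance, $\mathcal P=\alpha^{1+o(1)}$ if $\alpha\to0$ and $t_2^2/q\to0$. Well above it, there are priors for which essentially all of the FAB improvement requires disconnected regions.

## 5 Discussion

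For $\alpha=0.05$ and large $n-p$, sparse priors do not force a material choice between efficiency and connectedness. The apparent conflict comes from requiring the spending function to be independent of $\hat\beta_j$ and $\hat\sigma^2$. Once it may depend on the restricted residual sum of squares $R_b^2$, almost all of the available improvement is attained by intervals. A real conflict appears at extreme confidence levels with few degrees of freedom.

Our width guarantees are relative to the prior used to construct the interval. Estimating that prior from $\mathbf z$ preserves constant coverage and connectedness, but we have not bounded the effect of estimation error on the width. The lower bounds use the equality in (1), and we make no claim about conservative procedures. We have not computed the threshold on $q$ in Corollary 1, although (7) with $\kappa=\kappa_0$ is explicit for every $q$. We have also not determined $\mathcal P$ when $\kappa_0$ has a finite positive limit.

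## Proofs

### Proof of Lemma 1

By strict convexity, $\ell(U)$ has no atoms, and $\{u:\ell(u)<k\}$ is an open interval of probability $1-\alpha$. This gives the form (3).

A similar test has constant conditional level given a complete sufficient statistic (Lehmann and Romano, 2005, Theorem 4.3.2). Hence $\int(I_b-1_{b\in C_L})g(u)\,du=0$ for almost every $(R_b,\mathbf z)$. The measure $r^{q-1}dx\,dr$ is proportional to $R^qdR\,g(u)du$, so on each semicircle we may replace $L$ by $L-k$ on the left of (5). The product $(I_b-1_{b\in C_L})(L-k)$ is nonnegative, which proves the identity. ∎

### Proof of Theorem 1

Fix $\mathbf z$. Pratt's interval is a monotone spending procedure, so we may assume that $\theta$ is not degenerate. Write $\gamma=\tan\lambda$ and $D=D_\kappa$. Points on a semicircle will be written $(b+R\sin\psi,R\cos\psi)$. Under $g$, the angle $\psi$ has density proportional to $\cos^{q-1}\psi$.

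*Step 1: properties of $L_\kappa$.* We have

$$D(d,r)=\max_{|\psi|\le\lambda}(d\sin\psi+r\cos\psi).\tag{8}$$

Each of these linear functions is nondecreasing in the directions $(\pm1,\gamma)$. Therefore

$$L_\kappa(x\pm e,\ r+\gamma e)\le L_\kappa(x,r)\qquad\text{for }e\ge0.\tag{9}$$

Since $D\ge r$, the integrand defining $L_\kappa$ is at most a constant times $r^{-q-1}$, and $L_\kappa$ is continuous. Since $D$ is at least a constant multiple of the Euclidean norm, $r^{q-1}L_\kappa$ is integrable.

Along a semicircle, $D(x-\theta,r)^2$ is a continuously differentiable function of $u=\sin\psi$ with finitely many smooth pieces. Where $|x-\theta|<\gamma r$ it is affine, with slope $2R(b-\theta)$. Where $x-\theta>\gamma r$,

$$D'=\frac{R\sin(\lambda-\psi)}{\cos\psi},\qquad D''=-\frac{R\cos\lambda}{\cos^3\psi},\qquad D>\frac{R\cos\psi}{\cos\lambda},$$

so $(D^2)''=2(D'^2+DD'')<0$. The case $x-\theta<-\gamma r$ is symmetric. Thus $\exp(-D^2/2\sigma^2)$ is convex in $u$, and strictly convex if $\theta\ne b$. It follows that $L_\kappa$ is regular, and Lemma 1 gives constant coverage.

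*Step 2: an inequality for arcs.* Suppose that the arc of angles $(-\chi,\phi)$ has probability $1-\alpha$, where $0<\phi<\pi/2$ and $0<\chi\le\pi/2$. With the convention $\cos^0\chi=1$, we claim that

$$\cos^q\phi\,\sin(\chi+\lambda)>\cos^{q-1}\chi\,\{\sin\lambda-\sin\phi\cos(\chi+\lambda)\}.\tag{10}$$

The left side is positive. Let $\tan\psi_2=t_2/\sqrt q$, so that $\psi_2$ lies between $\chi$ and $\phi$. The condition $\kappa\le\kappa_0$ is equivalent to

$$\sin\psi_2\cos(\psi_2+\lambda)\ge\sin\lambda ,$$

which also implies $\psi_2+2\lambda\le\pi/2$.

If $\chi\le\phi$, then $\chi\le\psi_2\le\phi$, and the term in braces is nonpositive. If $\chi>\phi$ and the term in braces is positive, we may replace $\cos^{q-1}\chi$ by the upper bound $\cos^{q-1}\phi$. The inequality then becomes $\sin(\phi+\chi+\lambda)>\sin\lambda$. This holds because $\phi+\chi+2\lambda<\psi_2+\pi/2+2\lambda\le\pi$.

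Now let $\alpha=0.05$ and $\kappa=3$. For large $q$ we still have $\psi_2+2\lambda\le\pi/2$, which settles the case $\chi>\phi$. In the other case, put $u=\sqrt q\tan\phi\ge t_2>1.9$ and $v=\sqrt q\tan\chi\in[t_1,t_2]$, so that $v>1.64$. For large $q$ the term in braces is negative whenever $u\ge4$. For $u\le4$, the two sides of (10), multiplied by $\sqrt q$, converge uniformly to $e^{-u^2/2}(v+3)$ and $e^{-v^2/2}(3-u)$. On $u\ge1.9$, the function $(3-u)e^{u^2/2}$ is largest at $u=(3+\sqrt5)/2$, where it is less than 12. Also $(v+3)e^{v^2/2}>17$. Hence (10) holds for all large $q$.

*Step 3: connectedness.* Fix the data point $P=(x,r)$. On the semicircle through $P$ with center $b$, the set where $L_\kappa<L_\kappa(P)$ is either empty or an open arc with $P$ as an endpoint. Let $H(b)$ be its probability. Then $b\in C_\kappa$ if and only if $H(b)<1-\alpha$. Ties have probability zero, so $H$ is continuous by dominated convergence. Also $H(x)\le1/2$, so $x\in C_\kappa$.

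Suppose that $C_\kappa$ is not an interval. By symmetry we may assume that it has a gap to the left of $x$. Then there is a $b_0<x$ such that $H(b_0)=1-\alpha$ and $H<1-\alpha$ immediately to the left of $b_0$. Since $1-\alpha>1/2$, the arc for $b_0$ is $(-\chi,\phi)$ as in Step 2, with $P$ at angle $\phi$. Let $R=R_{b_0}$, let $P'$ be the point at angle $-\chi$, and let $Q_e=P'+e(-1,\gamma)$ for small $e>0$.

Apply (9) to points of the arc tending to $P'$. By continuity at $Q_e$, we get $L_\kappa(Q_e)\le L_\kappa(P)$. This holds even if $\chi=\pi/2$.

The semicircle through $P$ and $Q_e$ has center $b_0-\delta$, where

$$2eR(\sin\chi+\gamma\cos\chi)+e^2(1+\gamma^2)=2\delta\,(R\sin\phi+R\sin\chi+e).$$

Thus $\delta>0$, and $e/\delta\to(\sin\phi+\sin\chi)/(\sin\chi+\gamma\cos\chi)$ as $e\to0$. Seen from the new center, $P$ and $Q_e$ have angles $\phi_e$ and $-\chi_e$, with

$$R(\phi_e-\phi)=\delta\cos\phi+o(\delta),$$

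$$R(\chi_e-\chi)=(e-\delta)\cos\chi-\gamma e\sin\chi+o(\delta)=\delta\,\frac{\sin\phi\cos(\chi+\lambda)-\sin\lambda}{\sin(\chi+\lambda)}+o(\delta).$$

By (10), the arc $(-\chi_e,\phi_e)$ has probability greater than $1-\alpha$ for small $e$. By strict convexity, $L_\kappa<L_\kappa(P)$ on this arc. So $H(b_0-\delta)>1-\alpha$, a contradiction. ∎

### Proof of Theorem 2

We prove the bound conditionally on $\mathbf z$ and then average. If $\theta$ is degenerate, then $C_\kappa=C^*$. Otherwise let

$$J(C)=\iint|C|\,(L_\kappa-L_\Pi)\,r^{q-1}dx\,dr ,$$

and note that $L_\kappa\ge L_\Pi$ by (8).

We first bound the added mass. Substituting $x-\theta=rv$ and integrating over $r$ gives

$$\frac{\iint\hat\sigma L_\kappa r^{q-1}dx\,dr}{\iint\hat\sigma L_\Pi r^{q-1}dx\,dr}=\frac{\int D_\kappa(v,1)^{-q-2}dv}{\int(1+v^2)^{-(q+2)/2}dv}=:1+\varepsilon'.$$

Direct integration, followed by differentiation of $(1+v^2)^{-q/2}/v$, shows that

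$$\int_\gamma^\infty D_\kappa(v,1)^{-q-2}dv=\frac{(1+\gamma^2)^{-q/2}}{(q+1)\gamma}=\int_\gamma^\infty\Big\{1+\frac1{(q+1)v^2}\Big\}(1+v^2)^{-(q+2)/2}dv .$$

Hence $\varepsilon'\le\Pr(|V|>\gamma)/\kappa^2$, where $V$ has density proportional to $(1+v^2)^{-(q+2)/2}$. The ratio of this density to that of $T/\sqrt q$ decreases in $|v|$, so $\varepsilon'\le\varepsilon$.

Next, obtain $C^\circ$ from $C^*$ by truncating its spending function so that both tail probabilities lie in $[a,\alpha-a]$. Then $C^\circ$ has constant coverage, and any $b\in C^\circ\setminus C^*$ satisfies $t_1\le|T_b|<t(\alpha-a)$. Using also the form (3) of $C_\kappa$, we have

$$|C^\circ|\le|C^*|+2\{t(\alpha-a)-t_1\}\hat\sigma,\qquad|C^\circ|\le2t(a)\hat\sigma,\qquad|C_\kappa|\ge2t_1\hat\sigma .$$

Lemma 1 applied to $L_\kappa$ gives $W(C_\kappa)+J(C_\kappa)\le W(C^\circ)+J(C^\circ)<\infty$. The last two bounds above give $J(C^\circ)-J(C_\kappa)\le2\varepsilon'\{t(a)-t_1\}\mathrm E[\hat\sigma]$, and the first then gives (7). ∎

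### Proof of Theorem 3

Under these priors $\mathbf z$ is independent of $(\theta,x,r)$, so it suffices to consider nonrandom spending functions.

*Lower bound.* Let $s$ be nondecreasing. Fix $K>0$ and $\zeta>0$ with $\alpha(1+\zeta)<1/2$, and put

$$a_+=\alpha\min\{1-s(K),1/2\},\qquad a_-=\alpha\min\{s(-K),1/2\}.$$

Suppose first that $\theta=0$ and $b>0$. The law of $T_b$ has a decreasing likelihood ratio with respect to $t_q$, so the probability of accepting $b$ is nonincreasing in $s(b)$. For $0<b\le K$, it is therefore at least $\Pr\{Z-t(a_+)S<b<Z+t(\alpha-a_+)S\}$. Integrating over $b$, and treating $b<0$ in the same way, gives

$$\mathrm E_0|C|\ge\tfrac12\{A(a_+)+A(a_-)\}-2\mathrm E(Z+t_2S-K)_+ .$$

For the slab, call $\theta$ *good* if $|\theta|>K$ and $s(\theta+K)-s(\theta-K)\le\zeta$. Since $s$ increases by at most one in total, the remaining values are covered by at most $1+1/\zeta$ intervals of length $4K$. Their $G_N$-probability tends to zero, uniformly in $s$.

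Let $B_\zeta(a)=\{t(a+\alpha\zeta)+t(\alpha-a+\alpha\zeta)\}\mathrm ES$. On $[0,\alpha]$ this function is bounded, convex and symmetric about $\alpha/2$. If $\theta>K$ is good and $a=\alpha\{1-s(\theta)\}$, then $C$ contains every $b\in[\theta-K,\theta+K]$ with

$$-t(\alpha-a+\alpha\zeta)<T_b<t(a+\alpha\zeta).$$

Either $a\le a_+\le\alpha/2$ or $a_+=\alpha/2$, so $B_\zeta(a)\ge B_\zeta(a_+)$. Hence

$$\mathrm E_\theta|C|\ge B_\zeta(a_+)-2\mathrm E\{Z+t(\alpha\zeta)S-K\}_+ .$$

The same holds with $a_-$ for good $\theta<-K$. Average over the prior using the symmetry of $G_N$, and let $N\to\infty$ and then $K\to\infty$. This gives

$$\liminf_N W_{\rm mon}\ge\min_{0\le a\le\alpha/2}\{\omega A(a)+(1-\omega)B_\zeta(a)\}.$$

As $\zeta\downarrow0$, these continuous functions on a compact interval increase to $\omega A+(1-\omega)B$, so their minima converge to its minimum. The value $a=0$ is excluded because $B(0)=\infty$.

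*Upper bounds.* For $0<a\le\alpha/2$, let $s_a$ equal $a/\alpha$ on $b\le0$ and $1-a/\alpha$ on $b>0$. Its interval has expected width $A(a)$ at $\theta=0$. Its width is at most $2t(a)\hat\sigma$, and equals $\{t(a)+t(\alpha-a)\}\hat\sigma$ when $|x|>t(a)\hat\sigma$. This proves the formula for $\lim W_{\rm mon}$.

Now use $s_a$ on $[-K,K]$ and $1/2$ elsewhere. The resulting region lies within $x\pm t(a)\hat\sigma$. As $N\to\infty$ and then $K\to\infty$, its expected width tends to $\omega A(a)+(1-\omega)W_t$. Since $A(a)\to\rho W_t$ as $a\to0$, the bound on $W_{\rm reg}$ follows.

For positive constants $c_1,c_2$ depending on $(\alpha,q)$,

$$A(a)\ge W_t-2\{t_2-t(\alpha-a)\}\mathrm ES\ge W_t-c_1(\alpha/2-a),\qquad B(a)\ge W_t+c_2(\alpha/2-a)^2 .$$

The last inequality holds because $t''$ is bounded away from zero on $[\alpha/2,\alpha]$. Since $A(\alpha/2)=B(\alpha/2)=W_t$, the minimum is $W_t-O(\omega^2)$.

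Finally, take $\omega=0$ and $G_N=G_{h,N}$, centered at zero with $N$ odd. For each $h$ we have $W_{\rm mon}\to\min B=W_t$. Extend $s_a$ periodically from $(-h/2,h/2]$. The resulting region has the same expected width at every atom, and this width tends to $A(a)$ as $h\to\infty$. Letting $a\to0$ gives $\sup W_{\rm mon}/W_{\rm reg}\ge1/\rho$, and (6) gives the reverse inequality. ∎

### Proof of Theorem 4

Let $\theta_1,\dots,\theta_N$ be the atoms, and let $b_{ik}=(\theta_i+\theta_k)/2$. For $i\ne k$, apply (5) at $b=b_{ik}$ to the prior that is uniform on $\{\theta_i,\theta_k\}$. On semicircles centered at $b_{ik}$, its function $L_\Pi$ is proportional to $\cosh\{(\theta_i-\theta_k)Ru/2\}$. The optimal test is therefore the two-sided $t$-test. So every constant-coverage procedure satisfies

$$\Pr\nolimits_{\theta_i}(b_{ik}\in C)+\Pr\nolimits_{\theta_k}(b_{ik}\in C)\ge\Pr\nolimits_{\theta_i}(b_{ik}\in C_t)+\Pr\nolimits_{\theta_k}(b_{ik}\in C_t).$$

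For $i=k$ this holds with equality, by (1).

For fixed $i$, the points $b_{ik}$ are spaced $h/2$ apart, so an interval $C$ contains at most $1+2|C|/h$ of them. Therefore

$$1+\frac{2W(C)}h\ \ge\ \frac1N\sum_{i,k}\Pr\nolimits_{\theta_i}(b_{ik}\in C)\ \ge\ \sum_{|l|<N}\Big(1-\frac{|l|}N\Big)\Pr\nolimits_0(lh/2\in C_t).$$

The right side does not depend on $C$. It tends to the expected number of points of $(h/2)\mathbb Z$ in $C_t$ when $\theta=0$, which is at least $2W_t/h-1$. ∎

### Proof of Theorem 5

Let $f$ be the $t_q$ density, and let $m(v)=\Pr(T>v)/f(v)$. The derivative of $f(v)(1/v+v/q)$ is $-f(v)(1+v^{-2})$. Hence, for $v>0$,

$$\frac{1/v+v/q}{1+v^{-2}}\le m(v)\le\frac1v+\frac vq,\qquad\text{and}\qquad\frac{d\,t(a)}{d\log a}=-m(t(a)).\tag{11}$$

We have $1/\kappa_0=1/t_2+2t_2/q$ and $t_2>0.67$, which gives the equivalences stated in the theorem. In both regimes $t_2\to\infty$, and (11) gives $t_1\ge t_2/4$ eventually. By convexity of $t(\cdot)$,

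$$t(\alpha-\alpha\zeta)-t_1\le2\zeta\Delta\qquad\text{for }0\le\zeta\le1/2.\tag{12}$$

**Item 1.** Here $m(v)=(1+o(1))v/q$ uniformly for $v\ge t_1$. So for fixed $\zeta\in(0,1/2]$ we have $t(\alpha\zeta)=t_1\zeta^{-(1+o(1))/q}$. It follows that $\Delta\to\infty$ and $t(\alpha\zeta)-t_1=O(\Delta)$.

Take the prior $G_{h,N}$ with $h=\Delta^{1/2}$. Call a real number *near* if it is within $K=\Delta^{1/4}$ of $h\mathbb Z$. Define a region $C$ by (3), using the two ends of the semicircle:

- $s=\zeta$ if $b+R_b$ is near and $b-R_b$ is not;
- $s=1-\zeta$ if $b-R_b$ is near and $b+R_b$ is not;
- $s=1/2$ otherwise.

Then $|C|\le2t(\alpha\zeta)\hat\sigma$ always. The event $\mathcal E=\{|x-\theta|\le K-1,\ \hat\sigma\le t_1/q\}$ has probability tending to one. On $\mathcal E$, if $T_b\ge t_1$ then

$$0\le b+R_b-x=\frac{r^2}{R_b+x-b}\le\frac{q\hat\sigma}{t_1}\le1,$$

so $b+R_b$ is near. Thus, on $\mathcal E$, each $b<x$ in $C$ either has $T_b<t(\alpha-\alpha\zeta)$, or has $t_1\le T_b<t_2$ with $b-R_b$ near.

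The second range of $b$ has length $\Delta\hat\sigma$, and on it $b-R_b$ has derivative $1+U_b\in[1,2]$. So the points of the second kind have measure at most $2K(2\Delta\hat\sigma/h+1)$. The same argument applies to $b>x$. By (12) and the Cauchy–Schwarz inequality,

$$W(C)-2t_1\mathrm ES\le4\zeta\Delta\,\mathrm ES+4K\Big(\frac{2\Delta\,\mathrm ES}h+1\Big)+2\{t(\alpha\zeta)-t_1\}\Pr(\mathcal E^c)^{1/2}.$$

Since $\mathrm ES$ is bounded away from zero and $\zeta$ is arbitrary, $W_{\rm reg}=2t_1\mathrm ES+o(\Delta)$, uniformly in $N$. By Theorem 4, we can choose $N$ so that $W_{\rm int}\ge2t_2\mathrm ES-2h$. Hence $\mathcal P\to1$.

For fixed $q$ we have $t_2/t_1\to2^{1/q}$, so these priors give $W_{\rm int}/W_{\rm reg}\to2^{1/q}$. By (6), the ratio never exceeds $t_2/t_1$.

**Item 2, upper bound.** Write $t=t_2$, $\kappa=\kappa_0$ and $M=1/t+t/q$. Then

$$\kappa\le t,\qquad\kappa^2\le q/8,\qquad2M=1/\kappa+1/t,\qquad M\asymp1/\kappa .$$

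By (11), uniformly for $a$ in compact subsets of $(0,\infty)$,

$$t(\alpha a)=t-M\{\log2a+o(1)\}.\tag{13}$$

In particular $\Delta\sim M\log2$. Since $P_0=2f(\kappa)m(\kappa)$, we also have

$$\log(1/P_0)=\tfrac q2\log(1+\kappa^2/q)+O(\log\kappa)\asymp\kappa^2.\tag{14}$$

Apply Theorems 1 and 2 with $a=\alpha P_0$. By (12), $t(\alpha-a)-t_1\le2P_0\Delta$. By (11),

$$\log\{t(a)/t_1\}\le(t_1^{-2}+q^{-1})\log(1/P_0)=O(M\kappa^2/t)=O(1),$$

so $t(a)-t_1=O(M\kappa^2)$. The right side of (7) is therefore $O(P_0\Delta)\mathrm E[\hat\sigma]$, and $\mathcal P=O(P_0)$.

**Item 2, lower bound.** We construct a lattice prior and a set of data values on which $C^*$ has a gap. Identity (5) then bounds the cost of any interval procedure.

*Step 1: the prior and the cells.* Fix $\delta\in(0,1)$ and put

$$\kappa'=(1+\delta)\kappa,\qquad v_0=(1+\kappa'^2/q)^{-1/2},\qquad h=\frac{2(t+\kappa')v_0}{\lfloor2(t+\kappa')/(3\kappa')\rfloor}.$$

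Then $2/3\le v_0^2\le1$. Since $\kappa'\le2t$, the denominator of $h$ is at least one, and $3\kappa'v_0\le h\le6\kappa'v_0$. We use the prior $G_{h,N}$.

Call two atoms *matched* if their distance is $2(t+\kappa')v$ for some $v\in[v_0,v_0+q^{-1/2}]$. There are $1+\lfloor2(t+\kappa')/(h\sqrt q)\rfloor$ such lattice distances. Choose $N$ so large that each occurs at least $N/2$ times. The number of matched pairs is then at least $cN(t+\sqrt q)/(\kappa\sqrt q)$, for an absolute constant $c>0$.

Given a matched pair, translate the axis so that its atoms are $\pm(t+\kappa')v$. Its *cell* is the set of data with

$$v\le\hat\sigma\le v+\frac1{t+\sqrt q},\qquad x=t\hat\sigma+vM\nu,\quad\nu\in[2,3].$$

For large $\kappa$ the cells are disjoint. Indeed, distinct values of $v$ differ by at least a constant times $\kappa/t$, and cells with the same $v$ are translates by multiples of $h$.

*Step 2: the optimal region on a cell.* Let $(x,r)$ lie in a cell, and let $b=vM\xi$ with $\xi$ in a fixed bounded set. All error terms below are uniform in $N$, the cell, the data point and $\xi$, and in $a$ over compact subsets of $(0,\infty)$.

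We have $T_b=t+M\{\nu-\xi+o(1)\}$. By (13), $T_b=t(\alpha a_0)$, where $\log2a_0=\xi-\nu+o(1)$.

Put $\tilde v=R_b/\sqrt{q+t^2}$, so that $\tilde v=v+o(1)$. On the semicircle through the data with center $b$, the point whose $t$-statistic is $\pm\tau$ has coordinates

$$x_\pm=b\pm\frac{R_b\,\tau}{\sqrt{q+\tau^2}},\qquad r_\pm^2=\frac{qR_b^2}{q+\tau^2}.$$

Take $\tau=t(\alpha a)$. The mean value theorem, (13) and the identity $q+t^2=qtM$ give

$$\tfrac12r_\pm^2=\tfrac12q\tilde v^2+v^2\log2a+o(1),\qquad|x_\pm|=t\tilde v\pm b-\frac vt\{\log2a+o(1)\}.\tag{15}$$

The data point is the right-hand point with $a=a_0$, and it has $x=tv+O(1)$. Hence $t\tilde v=tv+O(1)$.

It follows that $x_\pm$ is at distance $\kappa'v+O(1)$ from the atom $\pm(t+\kappa')v$. Every other atom is at distance at least $(2-o(1))\kappa'v$. The atoms are spaced $h$ apart, so together the others contribute a fraction $o(1)$ of $L_\Pi(x_\pm,r_\pm)$. Substituting (15) into (4) gives

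$$\log L_\Pi(x_\pm,r_\pm)=\text{const}+\mu\,(\pm\Gamma\xi/2-\log2a)+o(1).\tag{16}$$

Here the constant does not depend on $a$ or on the sign, and

$$\mu=v^2(1+\kappa'/t)\in[2/3,4],\qquad\Gamma=\frac{1/\kappa+1/t}{1/\kappa'+1/t}\in[1+\delta/3,\,2].$$

By (16) and the intermediate value theorem, there is an $a^*=(1+e^{-\Gamma\xi})^{-1}+o(1)$ such that $L_\Pi$ takes the same value at the right point with tail probability $\alpha a^*$ and at the left point with tail probability $\alpha(1-a^*)$. By strict convexity, this value is $k(b,R_b)$. Therefore

$$\log\frac{k(b,R_b)}{L_\Pi(x,r)}=\mu\log\frac{a_0}{a^*}+o(1)=\mu\Big\{\log\frac{e^\xi+e^{-(\Gamma-1)\xi}}2-\nu\Big\}+o(1).$$

Consider the three windows of $b$ given by

$$\xi\in[-15/\delta-1,\,-15/\delta],\qquad\xi\in[0,1],\qquad\xi\in[5,6].$$

The term in braces is at least $1$ on the two outer windows and at most $-1$ on the middle one. So for large $\kappa$, $C^*$ contains the outer windows and excludes the middle one, and $|L_\Pi-k|\ge L_\Pi/3$ on all three.

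An interval must either contain all of the middle window or miss all of one outer window. Each window has length $vM\ge v_0M$. Integrating (5) over $b$ and $\mathbf z$ therefore gives

$$W_{\rm int}-W_{\rm reg}\ge\tfrac13v_0M\,\Pr\{(x,r)\text{ lies in some cell}\}.\tag{17}$$

*Step 3: the probability of the cells.* On a cell, $x$ is at distance $\kappa'\hat\sigma+O(1)$ from an atom of mass $1/N$. By Stirling's formula, the predictive density of $(x,\hat\sigma)$ there is at least

$$\frac{\sqrt q}N\exp\Big\{q\log\hat\sigma-\frac q2(\hat\sigma^2-1)-\frac{\kappa'^2\hat\sigma^2}2-O(\kappa)\Big\}.$$

The sum of the first three terms in the exponent is stationary at $\hat\sigma=v_0$, where it equals $q\log v_0$. Its second derivative is $O(q)$, and $|\hat\sigma-v_0|\le2/\sqrt q$. So it equals $q\log v_0+O(1)$ on every cell.

Each cell has area $vM/(t+\sqrt q)$ in the $(x,\hat\sigma)$ plane. By the count in Step 1, the probability in (17) is at least $v_0^qe^{-O(\kappa)}$. Since $\Delta\asymp M$, concavity of the logarithm and (14) give

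$$\log\mathcal P\ge-\tfrac q2\log(1+\kappa'^2/q)-O(\kappa)\ge\{(1+\delta)^2+o(1)\}\log P_0 .$$

As $\delta$ is arbitrary, this and the upper bound show that $\log\mathcal P/\log P_0\to1$. ∎
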